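# Relay Policy Search: A Model That Is More Than Half Right Breaks the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a batch policy search algorithm that reaches any desired accuracy using a model whose error never vanishes. Suppose that the model predicts the next state to within total variation distance $\tau<1/2$. Over a horizon of $L$ steps such a model can be useless, and importance sampling can need exponentially many episodes. By interleaving the two, our algorithm finds an $\epsilon$-optimal policy in any finite set $\Pi$ from
$$\tilde O\big(C\,L^2\,(L/\epsilon)^{\alpha}\,\epsilon^{-2}\log|\Pi|\big)$$
episodes. Here $C$ measures how well the data cover the model's predictions, $W$ bounds the second moment of a single importance ratio, and $\alpha=\ln W/\ln\frac{1}{2\tau}$. The guarantee allows continuous spaces and hidden state, and it needs no mixing and no realizable value function. The algorithm is not told $\tau$, and it converges to the best feasible value even if the model is arbitrarily wrong. A lower bound matches this sample size up to $L^2$ and logarithmic factors, and shows that at $\tau=1/2$ exponentially many episodes are necessary. The main limitation is that $C$ can be large when the dynamics are high-dimensional and nearly deterministic.

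## 1. Introduction

We study batch policy search in episodic *Markov decision processes* (MDPs) and *partially observable Markov decision processes* (POMDPs). The agent has episodes logged by a behavior policy and an approximate model of the environment, and it must choose a good policy from a given set.

Thomas and Brunskill (2016b) proposed *magical policy search* (MPS) for this problem. MPS maximizes an estimate that blends the model with importance sampling, and in their experiment it beat both ingredients. They did not quantify how much data a wrong model can save. Over long horizons, the standard ways of using such a model each meet an obstacle: **1)** simulating the model compounds its errors, so the usual guarantee requires a one-step error of order $\epsilon/L$ (Kearns and Singh, 2002), **2)** using it as a control variate leaves a variance that can be exponential in $L$, and **3)** blends that use importance sampling early in the episode and the model afterwards pay that variance to repair a late error.

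In this paper we introduce *relay policy search* (RPS), for which a *constant* one-step error suffices. RPS follows each logged episode for a few steps and then uses the model to pass that episode's weight to other episodes. The handoffs carry signs, chosen so that model errors cancel unless they occur at many consecutive steps. The sample complexity is then polynomial in $L$ and $1/\epsilon$ whenever the one-step total variation error is below $1/2$. We prove that this threshold is sharp and that the exponent $\alpha$ is unavoidable.

## 2. Notation and Problem Statement

At time $t\in\{0,\dots,L-1\}$ the environment is in a Markov state $X_t$, with $X_0\sim d_0$. The agent sees $S_t$, a function of $X_t$. Sensor noise is counted as part of the state, and in an MDP $S_t=X_t$. After action $A_t$, a reward $R_t\in[0,1]$ and the next state are drawn from a law that depends only on $(t,X_t,A_t)$. We write $P_t(\cdot|x,a)$ for the law of the next state. All spaces are standard Borel. Rewards are scaled so that the expected remaining return, from any state and under any policy, is at most one.

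A policy $\pi$ draws $A_t$ from $\pi_t(\cdot|S_t)$, and $v(\pi)$ is its expected return. The *historical data*, $D$, consist of $n$ independent episodes from a behavior policy $\mu$. This policy may depend on the whole observed history, and its action probabilities are logged. Let $\rho_t$ be the ratio of the probabilities (or densities) that $\pi$ and $\mu$ give to $A_t$, and let $\rho_{u:t}:=\rho_u\cdots\rho_t$. Let $Y_t:=(S_t,A_t,S_{t+1})$, and let $d_t$ be the law of $X_t$ under $\mu$.

Given $D$, a model and a *feasible set* $\Pi$, the goal is to return a member of $\Pi$ whose value is within $\epsilon$ of the best in $\Pi$.

## 3. Background: Off-Policy Evaluation with Approximate Models

The per-decision *importance sampling* (IS) estimator averages $\sum_t\rho_{0:t}R_t$ over episodes (Precup et al., 2000). It is unbiased. If each ratio has conditional second moment $W$, however, its variance can be of order $W^L$.

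Many model-based estimators instead predict what follows $(s,a)$ by reweighting logged transitions. We take this as our definition. A *model* is a real-valued function $\kappa_t(s,a,y)$, chosen independently of $D$. Its prediction of the next state is the signed measure
$$q_t(\cdot|s,a):=\mathbf E\big[\kappa_t(s,a,Y_t)\,\mathbf 1\{X_{t+1}\in\cdot\}\big],$$
where the expectation is over a logged episode. The following are examples.

- A tabular or aggregated model takes $\kappa_t$ to be the indicator that $(S_t,A_t)$ lies in the same cell as $(s,a)$, divided by the probability of that cell. Kernel-based reinforcement learning uses soft cells (Ormoneit and Sen, 2002).
- Least-squares fitted evaluation with features $\phi$ takes $\kappa_t=\phi(s,a)^\top\Sigma_t^{-1}\phi(S_t,A_t)$, where $\Sigma_t$ is the second moment matrix of the features.
- A simulator with transition density $\hat p_t$ gives $\kappa_t\propto\hat p_t(S_{t+1}|s,a)/\hat d_{t+1}(S_{t+1})$, where $\hat d_{t+1}$ is a rough estimate of $d_{t+1}$. See §A.2.

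MPS uses the MAGIC estimator (Thomas and Brunskill, 2016a). MAGIC combines a spectrum of estimators, each of which applies a form of IS to a prefix of the episode and the model to the remainder. If the model is wrong about the last transition, each member either inherits that error or uses a product of about $L$ ratios.

## 4. Background: The Curse of Horizon

Marginalized and doubly robust estimators avoid long products of ratios by estimating state density ratios and value functions (Liu et al., 2018; Kallus and Uehara, 2020). Their bias persists if both estimates have fixed errors. Guarantees for approximately linear MDPs likewise contain a term proportional to the misspecification (Jin et al., 2020). Without a realizable value function, policy search in low-rank MDPs can be exponentially costly in the rank (Sekhari et al., 2021). Jia et al. (2024) give exponential lower bounds for offline evaluation even with good state coverage.

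The closest result to ours is by Hu and Wager (2023). They show that, in a rapidly mixing POMDP, keeping only the most recent ratios is minimax optimal. Their exponent has the same form as ours, with the mixing rate in place of $2\tau$. We do not need the environment to forget its past. Only the difference between the environment and the model must do so. Finite-window methods also rely on forgetting, and their cost grows with the number of possible observation windows (Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026).

Several of our ingredients are known. Fonteneau et al. (2013) stitch logged transitions into artificial episodes, and Yuan et al. (2021) combine short products of ratios with a state density ratio. Shi et al. (2021) debias repeatedly, using a convergent estimate of a long-run transition ratio. Rakhsha et al. (2022) split the transition operator into a model and a residual. Their iteration applies the true operator and is guaranteed to converge when the model error is of order one over the effective horizon. At the population level, our expansion is a truncated memory expansion of the kind used in statistical physics (Zwanzig, 1961). We tune it by Lepski's method, which Su et al. (2020) brought to off-policy evaluation.

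To our knowledge, it is new that this expansion can be estimated off-policy with polynomial variance at constant model error. So are the threshold and the accompanying lower bound.

## 5. Relay Policy Search (RPS)

Fix $\pi$. Let $P_t$ and $Q_t$ be the state-to-state kernels obtained by averaging $P_t(\cdot|x,a)$ and $q_t(\cdot|s,a)$ over $a\sim\pi_t(\cdot|s)$, where $s$ is the observation of $x$. Let $\Delta_t:=P_t-Q_t$. The law of the state at time $t$ under $\pi$ is
$$d_0(Q_0+\Delta_0)\cdots(Q_{t-1}+\Delta_{t-1}).$$
Expand this product and discard every term that contains $j$ consecutive factors $\Delta$. After substituting $\Delta=P-Q$, no remaining term contains $j$ consecutive factors $P$. Each can therefore be estimated from short pieces of logged episodes, joined by the model.

There are exponentially many terms, but a counter that records the current run of $\Delta$'s sums them all at once. Let $e_0,\dots,e_{j-1}$ be the standard basis of row vectors in $\mathbb R^j$, and let $e_j:=0$. Define matrices $N$ and $J$ by
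$$e_kN:=e_{k+1},\qquad e_kJ:=e_0-e_{k+1}.$$
A real transition advances the counter, through $N$. A model transition acts through $J$ and appears twice: as $Q$, which resets the counter, and as the negative part of $\Delta$, which advances it.

Split $mL$ episodes into batches $D_0,\dots,D_{L-1}$ of size $m$, and write $D_{\le t}:=D_0\cup\dots\cup D_t$. Episode $i\in D_u$ carries a weight $w^i_t\in\mathbb R^j$ at times $t\ge u$. Start with $w_0^i:=e_0/m$ for $i\in D_0$, and for $t=0,\dots,L-2$ set
$$
\begin{aligned}
f_{t+1}(y)&:=\sum_{i\in D_{\le t}}\kappa_t(S^i_t,A^i_t,y)\,\rho^i_t\,w^i_tJ,\\
w^i_{t+1}&:=\rho^i_t\,w^i_tN&&\text{for }i\in D_{\le t},\\
w^i_{t+1}&:=f_{t+1}(Y^i_t)/m&&\text{for }i\in D_{t+1}.
\end{aligned}\tag{1}
$$
The *relay estimator* of order $j$ is
$$\hat v_j(\pi):=\sum_{t=0}^{L-1}\sum_{i\in D_{\le t}}\rho_t^i\,R^i_t\sum_{k=0}^{j-1}w^i_t(k),$$
clipped to $[0,1]$. Since $N^j=0$, no episode is followed for more than $j$ steps, and the estimate takes $O(Lj^2m^2)$ operations. Order $1$ uses the model for every transition, and order $L$ is IS.

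RPS selects the order from the data. Its inputs are a failure probability $\delta$ and the constants $W,C,B\ge1$ of §A.1. Under the total variation condition one can take $B=2$. Let
$$g:=\lceil8\ln(L|\Pi|/\delta)\rceil,\qquad m:=\lfloor n/(gL)\rfloor,\qquad\sigma_j:=90B^3\sqrt{Lj^5CW^j/m}.$$
For each $\pi$ and each $j\le L$, compute $\hat v_j(\pi)$ on $g$ disjoint groups of $mL$ episodes. Let $I_j(\pi)$ be the closed interval of radius $4\sigma_j$ around the median of these estimates. Let $\hat v(\pi|D)$ be the midpoint of $I_j(\pi)\cap\dots\cap I_L(\pi)$, for the smallest $j$ at which this intersection is nonempty. RPS returns
$$\operatorname{RPS}(D)\in\arg\max_{\pi\in\Pi}\hat v(\pi|D).$$

## 6. Theoretical Analysis of RPS

We summarize the results here, and state and prove them in Appendix A. The notations $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of $L$, $1/\epsilon$ and $1/\delta$, and constants that depend on $W$ and $\tau$.

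Suppose that $\mathbf E[\kappa_t(s,a,Y_t)^2]\le C$ and that every prediction of the model is within total variation distance $\tau$ of the truth. The bias of order $j$ is then $O(L(2\tau)^j)$ once this quantity is small, and its variance grows with $j$ like $W^j$, up to a polynomial factor. Theorem 1 balances the two. For $\tau<1/2$, RPS is $\epsilon$-optimal with probability $1-\delta$ given
$$n=\tilde O\!\left(\frac{C\,L^2}{\epsilon^2}\Big(\frac L\epsilon\Big)^{\alpha}\log|\Pi|\right),\qquad\alpha=\frac{\ln W}{\ln\frac1{2\tau}}.\tag{2}$$
For example, two actions logged uniformly and $\tau=1/8$ give $\alpha=1/2$.

Theorem 2 shows that every algorithm needs
$$n=\tilde\Omega\!\left(\frac{C}{\epsilon^2}\Big(\frac L\epsilon\Big)^{\alpha}\right)\tag{3}$$
episodes, for small $\epsilon$ and for $L$ above a constant multiple of $\log(CL/\epsilon)$. At $\tau=1/2$ it needs $\Omega(CW^{\lfloor L/2\rfloor}/\epsilon^2)$. Both lower bounds hold in fully observed MDPs with two feasible policies. Good coverage alone therefore does not remove the curse of horizon.

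The upper bound also holds under other notions of accuracy (Proposition 1). A simulator whose transition densities are correct up to *any* constant factor gives polynomial sample complexity. So does a learned model whose *average* squared error on the logs is below a constant, and so does a tabular model that ignores a moderate amount of sensor noise.

Finally, a bad model cannot prevent convergence. If $\Pi$ is countable, run RPS on its first $n$ members with $\delta=n^{-2}$. The value of the returned policy then converges almost surely to $\sup_{\pi\in\Pi}v(\pi)$, whatever the model.[^1]

[^1]: Some restriction on the search is needed, and we do not rely on Theorem 1 of Thomas and Brunskill (2016b), which imposes none for countable $\Pi$. Take one step, a uniform state in $[0,1]$, and two uniformly logged actions paying $1/2$ and $1/4$. Let $\Pi$ contain the policy that always takes the first action, and the policies that take it exactly on a finite union of rational intervals of total length at most $1/2$. IS is strongly consistent for each policy. Yet its maximizers match every logged action, so they eventually have value at most $3/8$.

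## 7. Conclusion

We have shown that a model need not be accurate over long horizons to make batch policy search data efficient. A one-step total variation error below $1/2$ suffices, an error of $1/2$ does not, and below the threshold the cost of the error is the factor $(L/\epsilon)^\alpha$.

Some limitations remain. Our bounds differ by a factor of $L^2$, and we have not tested RPS empirically. In a POMDP the model must be accurate about the hidden state, not only about observations. Like MPS, RPS must maximize an objective that need not be concave.

## Appendix A. Theoretical Results

We state the assumptions in §A.1 and give sufficient conditions for them in §A.2. The upper bound is proved in §A.3 and the lower bound in §A.4.

### A.1 Definitions and Assumptions

For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$. The total variation distance between $\nu$ and $\nu'$ is $\frac12\|\nu-\nu'\|$. Kernels act on measures from the right. For vectors, $|\cdot|_1$ and $|\cdot|_2$ are the usual norms.

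**Definition 1** (Source). *The source at time $0$ is $d_0$. The sources at time $t\ge1$ are the measures $q_{t-1}(\cdot|s,a)$.*

**Assumption 1** (One-step overlap). *For every $\pi\in\Pi$, every $t$ and every history ending in $X_t$, the action distribution of $\pi$ is absolutely continuous with respect to that of $\mu$, and $\mathbf E[\rho_t^2\mid\text{history}]\le W$.*

**Assumption 2** (Coverage). *For all $t,s,a$, we have $\mathbf E[\kappa_t(s,a,Y_t)^2]\le C$.*

**Assumption 3** (Accuracy). *There is $\eta\in(0,1)$ such that, for every $\pi\in\Pi$, every source $\zeta$ at time $t$ and every $0\le i\le L-1-t$,*
$$\|\zeta\Delta_t\cdots\Delta_{t+i-1}\|\le B\eta^i.$$

### A.2 Discussion of the Assumptions

Assumption 1 holds with $W$ equal to the number of actions when $\mu$ is uniform. In Assumption 2, $C$ is the inverse of the smallest cell probability for an aggregated model, and $\sup\phi^\top\Sigma_t^{-1}\phi$ for a linear one. For a density model it is a second-moment analogue of the coverage condition of Xie and Jiang (2021).

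Assumption 3 constrains only products of residuals, so it tolerates occasional steps at which the model is completely wrong. It can be verified in several ways.

**Proposition 1.** *In each case below, Assumption 3 holds provided that the stated $\eta$ is less than one.*

**(a)** *Total variation. Each $P_t(\cdot|x,a)$ is within distance $\tau$ of $q_t(\cdot|s,a)$, where $s$ is the observation of $x$. Then $B=2$ and $\eta=2\tau$.*

**(b)** *A simulator that is right up to a factor $c\ge1$. The environment is an MDP with transition densities $p_t\le C_0d_{t+1}$, and known densities $\hat p_t$ satisfy $\hat p_t/c\le p_t\le c\hat p_t$. From $\lceil8c^2C_0\ln(16c^4C_0L/\delta)\rceil$ extra episodes one can build a model that, with probability at least $1-\delta$, has $C=2C_0$, $B=2$ and $\eta=1-1/(8c^4)$.*

**(c)** *Average error. The environment is an MDP with $k_t^\star(s,a,\cdot):=dP_t(\cdot|s,a)/dd_{t+1}$, and the model $\kappa_t=k_t(s,a,S_{t+1})$ satisfies Assumption 2. For $S'\sim d_{t+1}$ independent of the logged pair $(S_t,A_t)$, we have $\mathbf E[(k_t-k_t^\star)(S_t,A_t,S')^2]\le\gamma^2$. Then $B=\sqrt C$ and $\eta=\gamma\sqrt W$.*

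**(d)** *A noisy sensor. Here $X_t=(Z_t,S_t)$, where $Z_t$ is a finite controlled Markov chain and $S_t$ is a reading of $Z_t$ with fresh noise. For all $z,s,a$, we have $\Pr(S_t\ne z\mid Z_t=z)\le\gamma$ and, in the logs, $\Pr(Z_t\ne s\mid S_t=s,A_t=a)\le\gamma'$. Then the tabular model on observations has $B=1$ and $\eta=2(\gamma+\gamma')$.*

**Proof** (a) Each $\Delta_t$ multiplies the norm of a measure by at most $\eta$, and each source has norm at most $1+\eta$.

(b) Let $\hat d(s')$ be the average of $\hat p_t(s'|S_t,A_t)$ over the $m_0$ extra episodes, and let $\bar d(s')$ be its mean. Then $\bar d$ is within a factor $c$ of $d_{t+1}$, and $\hat p_t\le c^2C_0\bar d$. Use the model
$$k_t(s,a,s'):=\min\Big\{\frac{\hat p_t(s'|s,a)}{2c^2\hat d(s')},\,C_0\Big\}.$$
Let $E_t$ be the set of $s'$ at which $\hat d\notin[\bar d/2,2\bar d]$. A Chernoff bound at each $s'$ gives $\mathbf E[d_{t+1}(E_t)]\le2\exp(-m_0/(8c^2C_0))$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $C_0d_{t+1}(E_t)\le1/(8c^4)$ for all $t$.

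Outside $E_t$ the cap is inactive and $p_t/(4c^4)\le k_td_{t+1}\le p_t$. On $E_t$ we have $|p_t-k_td_{t+1}|\le C_0d_{t+1}$. Hence
$$\|P_t(\cdot|s,a)-q_t(\cdot|s,a)\|\le1-\frac1{4c^4}+\frac1{8c^4},$$
and (a) applies. Also $\mathbf E[k_t^2]\le C_0\|q_t(\cdot|s,a)\|\le2C_0$.

(c) If $\nu$ has density $h$ with respect to $d_t$, then $\nu\Delta_t$ has density
$$s'\mapsto\mathbf E\big[h(S_t)\,\rho_t\,(k_t^\star-k_t)(S_t,A_t,s')\big]$$
with respect to $d_{t+1}$. By Cauchy–Schwarz and Assumption 1, its $L^2$ norm is at most $\gamma\sqrt W$ times that of $h$. Each source has a density of $L^2$ norm at most $\sqrt C$, and this norm dominates $\|\cdot\|$.

(d) Every source, and every measure of the form $\nu\Delta_t$, consists of a signed measure on $Z$ followed by the sensor. On such measures, $\Delta_t$ multiplies the norm by at most
$$\max_z\mathbf E\big[\|P_t(\cdot|z,A)-q_t(\cdot|S,A)\|\ \big|\ Z=z\big],\qquad A\sim\pi_t(\cdot|S).$$
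The inner norm is at most $2\gamma'$ when $S=z$, and at most $2$ otherwise. ∎

### A.3 The Upper Bound

**Theorem 1** (Data efficiency). *Let $\Pi$ be finite and $m\ge1$. Put $b_j:=2BL\eta^j$ for $j<L$, and $b_L:=0$. Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}v(\pi)-v(\operatorname{RPS}(D))\le91\sqrt W\,\min_{1\le j\le L}\max\{b_j,\sigma_j\}.$$
*Under Assumption 1 alone, the left side is at most $16\sigma_L$ with the same probability.*

To obtain (2), let $j$ be the smaller of $L$ and $\lceil\ln(182\sqrt WBL/\epsilon)/\ln(1/\eta)\rceil$. Then $91\sqrt Wb_j\le\epsilon$, and $W^j\le W(182\sqrt WBL/\epsilon)^\alpha$ with $\alpha=\ln W/\ln(1/\eta)$. Solving $91\sqrt W\sigma_j\le\epsilon$ for $n$ gives (2). The almost sure convergence in Section 6 follows from the last claim of the theorem and the Borel–Cantelli lemma, since $\sigma_L\to0$.

**Proof** Fix $\pi$. We first show that, for every $j\le L$,
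$$\mathbf E\big[(\hat v_j(\pi)-v(\pi))^2\big]^{1/2}\le b_j+\sigma_j.\tag{4}$$
Steps 1 and 2 treat $j<L$. Both $\hat v_j(\pi)$ and $v(\pi)$ lie in $[0,1]$, so we may assume that $b_j\le1$ and $\sigma_j\le1$. Clipping cannot increase the error, so we analyze the unclipped estimate.

**Step 1: the mean.** Let $\nu_t$ be the expectation of the $\mathbb R^j$-valued measure that puts weight $w_t^i$ at $X_t^i$ for each $i\in D_{\le t}$. Write $\bar\nu_t:=\sum_k\nu_t(k)$.

The weights at time $t$ depend only on the episodes in $D_{\le t}$, up to their states at time $t$. Given these, the factor $\rho_t$ changes the action distribution to that of $\pi$. The batch $D_{t+1}$ is independent of $D_{\le t}$. Thus (1) gives $\nu_{t+1}=(\nu_tP_t)N+(\nu_tQ_t)J$. In coordinates,
$$\nu_{t+1}(0)=\bar\nu_tQ_t,\qquad\nu_{t+1}(k+1)=\nu_t(k)\Delta_t\quad(0\le k\le j-2).\tag{5}$$
Similarly, $\mathbf E[\hat v_j(\pi)]=\sum_t\bar\nu_tr_t$, where $r_t(x)$ is the expected reward under $\pi$ at state $x$.

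The variance calculation will need more general initial conditions. Start (5) at any time $u$ from $\nu_u=c\,\zeta$, where $c\in\mathbb R^j$ and $\zeta$ is a source at time $u$. We claim that
$$\sum_k\|\nu_t(k)\|\le5jB^2|c|_1\quad\text{for all }t\ge u,\qquad\Big|\sum_{t\ge u}\bar\nu_tr_t\Big|\le4B|c|_1.\tag{6}$$
By linearity it suffices to take $c=e_l$. Unrolling (5) gives
$$\nu_t(k)=\bar\nu_{t-k-1}Q_{t-k-1}\Delta_{t-k}\cdots\Delta_{t-1}\qquad\text{for }k<t-u.\tag{7}$$
The only other coordinate that can be nonzero is $k=l+t-u$, which equals $\zeta\Delta_u\cdots\Delta_{t-1}$ as long as $k<j$.

Summing (5) over coordinates gives
$$\bar\nu_{t+1}=\bar\nu_tP_t-\omega_{t+1},\qquad\omega_{t+1}:=\nu_t(j-1)\Delta_t.\tag{8}$$
Let $\Lambda:=\|\zeta\|+\sum_{t>u}\|\omega_t\|$. Since each $P_t$ is a Markov kernel, $\|\bar\nu_t\|\le\Lambda$ for all $t$.

The measure $\bar\nu_tQ_t$ is an integral of sources against a signed measure of norm at most $\Lambda$. By Assumption 3, the coordinate (7) therefore has norm at most $B\eta^k\Lambda$. Likewise, every $\omega_t$ that comes from a coordinate of the form (7) has norm at most $B\eta^j\Lambda$. At most one other $\omega_t$ is nonzero, and its norm is at most $B\eta^{j-l}\le B$. Since $BL\eta^j\le1/2$, we obtain $\Lambda\le2B+\Lambda/2$, so $\Lambda\le4B$.

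The first bound in (6) follows, because $\sum_k\|\nu_t(k)\|\le B+jB\Lambda\le5jB^2$. For the second, let $V_t\in[0,1]$ be the value function of $\pi$. By (8),
$$\sum_{t\ge u}\bar\nu_tr_t=\zeta V_u-\sum_{t>u}\omega_tV_t,\tag{9}$$
which has absolute value at most $\Lambda$.

The estimator itself has $u=0$, $l=0$ and $\zeta=d_0$. In this case $\Lambda\ge1$, and every $\omega_t$ has norm at most $B\eta^j\Lambda$. So $\Lambda\le1+BL\eta^j\Lambda$, which gives $\Lambda\le2$. By (9),
$$|\mathbf E[\hat v_j(\pi)]-v(\pi)|\le\Lambda-1\le2BL\eta^j=b_j.$$

**Step 2: the variance.** Regard $f_t$ as an element of the Hilbert space with norm $\|f\|_2^2:=\mathbf E|f(Y_{t-1})|_2^2$, where $Y_{t-1}$ comes from a fresh logged episode. Let $f_0$ be the constant $e_0$, so that $\|f_0\|_2=1$. Put $\Gamma:=5jB^2\sqrt{2C}$.

An episode in $D_u$ enters with weight $c/m$, where $c=f_u(Y_{u-1})$. At each time $t$ with $u\le t<u+j$, it adds
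$$\frac1m\,\rho_{u:t}\,R_t\sum_k(cN^{t-u})(k)\ \text{ to }\hat v_j(\pi),\qquad\frac1m\,\rho_{u:t}\,\kappa_t(S_t,A_t,\cdot)\,cN^{t-u}J\ \text{ to }f_{t+1}.\tag{10}$$
It adds nothing afterwards.

Everything computed downstream is linear in these additions. Consider the effect of adding a fixed function $\kappa_t(s,a,\cdot)c'$ to $f_{t+1}$. The weights that this generates involve only the batches $D_{t+1},D_{t+2},\dots$. Averaged over those batches, they follow (5), started at time $t+1$ from $c'q_t(\cdot|s,a)$. By (6), the mean effect on $\hat v_j(\pi)$ is at most $4B|c'|_1$ in absolute value.

Each row of $J$ has Euclidean norm at most $\sqrt2$. By Assumption 2, a mean measure $\nu_{t'}$ therefore contributes to $f_{t'+1}$ a function of norm at most $\sqrt{2C}\sum_k\|\nu_{t'}(k)\|$. So by (6), the mean effect of the addition on any later $f$ has norm at most $\Gamma|c'|_1$. The same bound holds for its direct effect on $f_{t+1}$. The same reasoning, started from $e_0d_0$, gives $\|\mathbf Ef_t\|_2\le\Gamma$.

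Now let $O$ be either $\hat v_j(\pi)$ or one of the functions $f_{t'}$, and reveal the batches one at a time. For $i\in D_u$, let $\xi^i/m$ be the total effect on $O$ of that episode's additions (10), averaged over the later batches. Contributions that do not pass through $D_u$ have the same conditional mean before and after $D_u$ is revealed. Hence
$$\mathbf E[O\mid D_{\le u}]-\mathbf E[O\mid D_{\le u-1}]=\frac1m\sum_{i\in D_u}\big(\xi^i-\mathbf E[\xi^i\mid D_{\le u-1}]\big).$$
The function $f_u$ is determined by $D_{\le u-1}$, so the $\xi^i$ are conditionally independent.

We have $|cN^{t-u}J|_1\le2|c|_1\le2\sqrt j|c|_2$. The bounds above then show that the size of $\xi^i$ is at most
$$M\sqrt j\;|f_u(Y^i_{u-1})|_2\sum_{u\le t<u+j}\rho^i_{u:t},$$
where $M=9B$ if $O=\hat v_j(\pi)$, and $M=2\Gamma$ if $O=f_{t'}$. The history of episode $i$ up to $X_u^i$ determines $Y^i_{u-1}$. Given that history, the sum of ratios has second moment at most $j^2W^j$, by Assumption 1.

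Let $a_u:=\mathbf E\|f_u\|_2^2$. Martingale increments are orthogonal, and $f_t$ depends only on $D_{\le t-1}$. Therefore
$$a_t\le\Gamma^2+\frac{4\Gamma^2j^3W^j}{m}\sum_{u<t}a_u,\qquad\operatorname{Var}(\hat v_j(\pi))\le\frac{81B^2j^3W^j}m\sum_{u<L}a_u.$$
Since $\Gamma^2=50j^2B^4C$, the condition $\sigma_j\le1$ implies $4L\Gamma^2j^3W^j/m\le1/2$. Induction from $a_0=1$ gives $a_t\le2\Gamma^2$ for all $t$. Thus
$$\operatorname{Var}(\hat v_j(\pi))\le8100\,B^6Lj^5CW^j/m=\sigma_j^2,$$
which proves (4) for $j<L$.

**Step 3: order $L$.** The weights at time $t$ are supported on coordinates $k\le t$. If $j=L$, then at every transition in (1) the matrix $N$ preserves their coordinate sums, and $J$ sends those sums to zero. So $\hat v_L(\pi)$ is per-decision IS on $D_0$, whatever the model. It is unbiased, with variance at most $L^2W^L/m\le\sigma_L^2$. This proves (4) for $j=L$ from Assumption 1 alone.

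**Step 4: selection.** By (4) and Markov's inequality, each group's estimate is within $2(b_j+\sigma_j)$ of $v(\pi)$ with probability at least $3/4$. By Hoeffding's inequality, the median is this close with probability at least $1-\exp(-g/8)$. With probability at least $1-\delta$, this holds for all $\pi$ and $j$ at once. We work on that event.

Let $j^\star$ be the smallest $j$ with $b_j\le\sigma_j$. Since $b_j$ decreases and $\sigma_j$ increases, $v(\pi)\in I_j(\pi)$ for every $j\ge j^\star$. The intersection that defines $\hat v(\pi|D)$ therefore includes $I_{j^\star}(\pi)$ among its intervals. So $|\hat v(\pi|D)-v(\pi)|\le8\sigma_{j^\star}$ for every $\pi$, and RPS loses at most $16\sigma_{j^\star}$.

For $j\ge j^\star$ we have $\sigma_{j^\star}\le\sigma_j$. For $j<j^\star$ we have
$$\sigma_{j^\star}\le\sqrt{32W}\,\sigma_{j^\star-1}<\sqrt{32W}\,b_{j^\star-1}\le\sqrt{32W}\,b_j.$$
Since $16\sqrt{32}<91$, the first claim follows. The second follows from Step 3, because $\hat v(\pi|D)$ always lies in $I_L(\pi)$. ∎

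### A.4 The Lower Bound

**Theorem 2** (Sharpness). *Let $W\ge2$, $C\ge6$, $0<\eta\le1$, $0<\epsilon\le\eta/64$ and $L\ge2\log_2C+4$. Let $\ell$ be an integer with*
$$2\le\ell\le L/2,\qquad L\eta^\ell\ge100\,\ell\epsilon.$$
*There is a family of finite MDPs, sharing a behavior policy, a model and a feasible set of two policies, with the following properties. In every member, Assumptions 1 and 2 hold, and each $q_t(\cdot|s,a)$ is a probability measure within total variation distance $\eta/2$ of $P_t(\cdot|s,a)$. If*
$$n\le\frac{\eta\,C\,W^\ell}{50000\,\epsilon^2},$$
*then every algorithm, in some member of the family, loses at least $4\epsilon$ with probability at least $1/3$.*

For $\eta=1$, that is, $\tau=1/2$, we may take $\ell=\lfloor L/2\rfloor$. For $\eta<1$, let
$$\ell_0:=\Big\lceil\frac{\ln(L/\epsilon)}{\ln(1/\eta)}\Big\rceil,\qquad\ell:=\Big\lfloor\frac{\ln(L/(100\ell_0\epsilon))}{\ln(1/\eta)}\Big\rfloor.$$
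This choice is admissible when $L\ge2\ell_0$ and $L/\epsilon$ is large enough that $\ell\ge2$. It gives $W^\ell\ge W^{-1}(L/(100\ell_0\epsilon))^\alpha$, and hence (3).

**Proof** We build two POMDPs and then turn them into MDPs. Put
$$K:=\Big\lfloor\frac L{2\ell}\Big\rfloor\ge\frac L{4\ell},\qquad p:=\frac2C,\qquad\lambda:=\frac\eta{4K},\qquad\beta:=\frac{16\epsilon}K.$$
The hypotheses give $\beta\le\lambda$ and $\beta\le\frac34\eta^\ell$.

**The environments.** The observation is *live*, *won* or *idle*. A live state also has a hidden bit. Episodes start live, with bit $0$. The actions are *go* and *reset*, and $\mu$ chooses go independently at each step with probability $1/W$.

From any state, reset leads to live, won and idle with probabilities $p$, $p$ and $1-2p$. If the result is live, its bit is drawn from Bernoulli$(\eta/2)$. Go leaves won and idle unchanged.

To define go in live states, mark $K$ consecutive blocks of $\ell$ transitions, beginning at time $\lceil\log_2C\rceil$. These fit within the horizon. The dynamics depend on a parameter $\theta\in[0,\eta]$.

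- Outside the blocks, the state stays live and its bit is redrawn from Bernoulli$(\eta/2)$.
- At the first transition of a block, it stays live and its bit is redrawn from Bernoulli$(\theta)$.
- At each of the next $\ell-2$ transitions, it stays live. A bit equal to $1$ remains $1$ with probability $\eta$, and a bit equal to $0$ remains $0$.
- At the last transition, it becomes won with probability $\eta$ if the bit is $1$, and with probability $\lambda$ if the bit is $0$. Otherwise it stays live, with a fresh Bernoulli$(\eta/2)$ bit.

An episode that enters a block live and chooses go throughout wins there with probability $\lambda+\theta\eta^{\ell-2}(\eta-\lambda)$. The first environment has $\theta=0$. In the second, choose $\theta$ to make this probability $\lambda+\beta$. This is possible because $\eta^{\ell-1}(\eta-\lambda)\ge\frac34\eta^\ell$.

The only reward comes at time $L-1$. There, go pays $1$ in the won state and $0$ elsewhere, and reset pays a constant $\bar v$. The feasible policies are "always go" and "always reset", and both satisfy Assumption 1. The values of "always go" in the two environments differ by
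$$(1-\lambda)^K-(1-\lambda-\beta)^K\ge K\beta(1-2K\lambda)\ge8\epsilon.$$
Let $\bar v$ be the midpoint of these two values. The environments then have different best policies, and the wrong choice loses at least $4\epsilon$.

**The model.** Let $h(s')$ be the probability that reset leads to observation $s'$, so that $h\ge p$. Let $\hat h_t(s'|s,a)$ be the true law of the next observation, with one exception. For go in a live state at the last transition of a block, let it give won with probability $\eta/2$ and live otherwise. Neither function depends on $\theta$ or on the bit. Set
$$\kappa_t(s,a,Y_t):=\frac{\mathbf 1\{A_t=\text{reset}\}}{1-1/W}\cdot\frac{\hat h_t(S_{t+1}|s,a)}{h(S_{t+1})}.$$
Then $\mathbf E[\kappa_t^2]\le2/p=C$. The prediction $q_t$ draws the observation from $\hat h_t$ and gives a live state a Bernoulli$(\eta/2)$ bit. Wherever this differs from the truth, it replaces one Bernoulli parameter in $[0,\eta]$ by $\eta/2$. Its error is therefore at most $\eta/2$.

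**The information in the data.** Given the observed past, the law of the next observation depends on $\theta$ only at the end of a block that was entered live and in which all $\ell$ actions were go. Indeed, a reset within a block redraws the state independently of $\theta$.

An episode can be live at time $t$ only if it has never reset or if its last reset led to live. At the start of a block, this has probability at most $W^{-t}+p\le2p$. By the chain rule, the Kullback–Leibler divergence between the two laws of an observed episode is at most
$$K\cdot2p\,W^{-\ell}\cdot\frac{\beta^2}{\lambda(1-\lambda)}\le\frac{5500\,\epsilon^2}{\eta\,C\,W^\ell}.$$
For $n$ as in the theorem, the total divergence is at most $1/8$. By Pinsker's inequality, the two laws of $D$ are within total variation distance $1/4$.

**Removing the hidden bit.** We use random labels, as is standard in lower bounds with rich observations (e.g., Sekhari et al., 2021). For each time step, split $2H$ labels into two halves of size $H\ge n$. Replace the bit of a live state by a visible label, drawn uniformly from the corresponding half.

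For each fixed choice of the splits, the label determines the bit, so the environment is an MDP. The policies and the model ignore the labels. The values, coverage and model error are therefore unchanged.

Now choose the splits independently and uniformly. Couple the labels in $D$ with labels drawn without replacement from the same halves. The two collections differ with probability at most $Ln^2/H$. Averaged over the splits, the second collection is, at each time, a uniformly random sequence of distinct labels, whatever the bits. It thus carries no information about $\theta$.

For large $H$, the two averaged laws of $D$ are consequently within distance $1/4+2Ln^2/H\le1/3$. The error probabilities of any rule for choosing between them sum to at least $2/3$. So for some value of $\theta$ and some choice of the splits, the algorithm returns the wrong policy with probability at least $1/3$. ∎
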